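# A Pigeonhole Proof of Finite Termination for the Newton Lagrangian Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fung and Mangasarian showed that a Newton method with an Armijo stepsize minimizes the implicit Lagrangian of a support vector machine in finitely many steps. A short, self-contained proof of their theorem is given here under the same assumptions: a symmetric positive definite matrix $Q$ and a parameter $\alpha>\|Q\|$. In an infinite run the residuals would tend to zero, and some sign pattern would occur infinitely often. One linear identity then shows that the method should have stopped when that pattern first occurred. The proof needs no prior existence of a solution, no convergence theorem, no neighborhood of the solution and no case analysis.

**Keywords** *support vector machines, implicit Lagrangian, Newton method, finite termination, sign patterns*

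## 1 Introduction

This paper gives a simpler proof of the finite termination theorem of Fung and Mangasarian [7, Theorem 4.2]. The theorem concerns a damped Newton method for the implicit Lagrangian [15] of a support vector machine classifier [14]. We prove it for every starting point and every admissible choice of generalized Hessians, with no nondegeneracy assumption.

The established argument has three stages:

- **(a)** A descent estimate for the line search.
- **(b)** Existence of a minimizer, and convergence of the iterates to it.
- **(c)** Construction of a neighborhood of the minimizer from which one Newton step is exact.

In [7], stages (a) and (b) are delegated to a general convergence theorem [11], and stage (c) is a check of nine sign combinations. The same plan is followed for primal classifiers in [12] and, with an exact line search, in [10]. Results of type (c) appear in [6] for linear complementarity problems and in [9] for absolute value equations. The shortest form of (c) that we know notes that, among finitely many closed pieces, those that come close enough to a point must contain it; see for example [4, proof of Lemma 3.3]. This disposes of the nine cases, but it still relies on (b).

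We keep stage (a), which we prove in full, and dispense with both (b) and (c). They are replaced by one observation: if the residuals tend to zero along iterates that share a sign pattern, then the Newton point of any one of those iterates is a solution.

The ingredients have precedents. The descent estimate is the usual one for the Armijo rule [1], and quadratic bounds like those of Section 3 are known for the larger class of forward-backward envelopes [8]. For Newton methods with *full* steps, equal sign patterns at two consecutive iterates are known to certify a solution [3, 13], [2, Proposition 3]. Repeated sign patterns have also been used for such methods, to describe accumulation points [5, Proposition 2] and to prove termination of monotone iterations [2, Theorem 3]. In those arguments the Newton point is the next iterate, which need not be so for a damped method. Our contribution is to recover that point as a limit of later iterates, and so to bypass (b) and (c).

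Section 2 recalls the classification problem, and Section 3 derives the elementary properties of the implicit Lagrangian that we use. Section 4 contains the algorithm and the termination proof. Section 5 concludes.

Our notation follows [7]. Vectors are columns, a prime denotes transposition, $e$ is a vector of ones and $I$ is an identity matrix. The symbol $\|\cdot\|$ stands for the 2-norm of a vector or matrix. For $x\in R^m$, the vector $x_+$ has components $\max\{x_j,0\}$, and $\operatorname{sign}x\in\{-1,0,1\}^m$ lists the signs of the components. The minimum of two vectors is taken componentwise.

## 2 The Kernel Classification Problem

Let the rows of $A\in R^{m\times n}$ be data points, let the diagonal matrix $D$ carry their labels $\pm1$, and let $\nu>0$. Put $H:=D[A\ \ {-e}]$ for a linear classifier, or $H:=D[K(A,A')\ \ {-e}]$ for a classifier with kernel $K$. In either case the classifier of [7] is obtained from the solution of

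$$
\min_{0\le u\in R^m} f(u):=\tfrac12u'Qu-e'u, \tag{1}
$$

with $Q=I/\nu+HH'$. This matrix is symmetric and positive definite, and no other property of it will matter.

From here on, $Q$ is any symmetric positive definite $m\times m$ matrix and $\alpha>\|Q\|$.

## 3 The Implicit Lagrangian

Define

$$
M:=\alpha I-Q,\qquad r(u):=-Mu-e,\qquad q(u):=f(u)-\frac1{2\alpha}\|Qu-e\|^2 .
$$

The implicit Lagrangian problem [7, Equation (14)] is then

$$
\min_{u\in R^m}L(u):=q(u)+\frac1{2\alpha}\|r(u)_+\|^2. \tag{2}
$$

Differentiation gives $\nabla L(u)=\frac1\alpha Mh(u)$, where the *residual* $h$ is the continuous function

$$
h(u):=Qu-e-r(u)_+=\min\{Qu-e,\ \alpha u\}. \tag{3}
$$

The quadratic function $q$ has Hessian $B:=Q-Q^2/\alpha=MQ/\alpha$. The eigenvalues of $B$ are $t(1-t/\alpha)$, where $t\in(0,\alpha)$ ranges over the eigenvalues of $Q$. The smallest of them, denoted by $\beta$, therefore satisfies $0<\beta<\alpha$.

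**Proposition 3.1 Elementary Properties of the Implicit Lagrangian** *Let $Q$ be symmetric positive definite and let $\alpha>\|Q\|$.*

*(i) $L$ is bounded below, and any zero of $h$ is the unique solution of both (1) and (2).*

*(ii) If $E$ is diagonal with entries in $[0,1]$ and $P:=Q+EM$, then $\frac1\alpha s'MPs\ge\beta\|s\|^2$ for all $s\in R^m$. In particular, $P$ is nonsingular.*

*(iii) $L(u+s)\le L(u)+\nabla L(u)'s+\frac\alpha2\|s\|^2$ for all $u,s\in R^m$.*

**Proof**

(i) By (2), $L$ is a strictly convex quadratic function plus a nonnegative convex function. It is thus bounded below and strictly convex. If $h(v)=0$, then $\nabla L(v)=0$, so $v$ is the unique solution of (2). Moreover, (3) gives $v\ge0$, $Qv-e\ge0$ and $v'(Qv-e)=0$. Hence, for every $u\ge0$ other than $v$,

$$
f(u)-f(v)=u'(Qv-e)+\tfrac12(u-v)'Q(u-v)>0 .
$$

(ii) We have $\frac1\alpha s'MPs=s'Bs+\frac1\alpha(Ms)'E(Ms)\ge\beta\|s\|^2$.

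(iii) Real numbers satisfy $(a+b)_+\le|a_++b|$, so $\|r(u+s)_+\|^2\le\|r(u)_+-Ms\|^2$. Expanding this square and $q(u+s)$ in (2) gives

$$
L(u+s)-L(u)-\nabla L(u)'s\ \le\ \tfrac12s'(B+M^2/\alpha)s\ =\ \tfrac12s'Ms\ \le\ \tfrac\alpha2\|s\|^2.\qquad\square
$$

## 4 Finite Termination of the Newton Method

The following is Algorithm 4.1 of [7], with the choice of generalized derivative written out. The matrix $P_i$ is denoted there by $\partial h(u^i)$.

**Algorithm 4.1 Newton–Armijo Algorithm for (2)** *Fix $\delta\in(0,\frac12)$ and any $u^0\in R^m$. For $i=0,1,\ldots$:*

*(i) Choose a diagonal matrix $E_i$ whose $j$th diagonal entry is $1$ if $r_j(u^i)>0$, is $0$ if $r_j(u^i)<0$, and is any number in $[0,1]$ if $r_j(u^i)=0$. Compute the Newton direction $d^i$ and the Newton point $v^i$:*

$$
P_i:=Q+E_iM,\qquad d^i:=-P_i^{-1}h(u^i),\qquad v^i:=u^i+d^i. \tag{4}
$$

*(ii) If $h(v^i)=0$, stop and return $v^i$.*

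*(iii) Set $u^{i+1}:=u^i+\lambda_id^i$, where $\lambda_i$ is the largest $\lambda\in\{1,\frac12,\frac14,\ldots\}$ satisfying*

$$
L(u^i)-L(u^i+\lambda d^i)\ge\delta\lambda\sigma_i,\qquad \sigma_i:=-\nabla L(u^i)'d^i. \tag{5}
$$

The proof turns on one identity. For any iteration $k$, the affine map $u\mapsto Qu-e-E_kr(u)$ has linear part $P_k$. Its value at $u^k$ is $h(u^k)=P_k(u^k-v^k)$, so

$$
Qu-e-E_kr(u)=P_k(u-v^k)\quad\text{for all }u. \tag{6}
$$

If $r(u)$ has the same signs as $r(u^k)$, then $E_kr(u)=r(u)_+$, because the freely chosen entries of $E_k$ multiply zeros. Therefore

$$
h(u)=P_k(u-v^k)\quad\text{whenever}\quad\operatorname{sign}r(u)=\operatorname{sign}r(u^k). \tag{7}
$$

In words, a point that has the sign pattern of $u^k$ and a small residual must lie close to $v^k$.

**Theorem 4.2 Finite Termination (Fung and Mangasarian [7])** *Let $Q$ be symmetric positive definite and let $\alpha>\|Q\|$. For every starting point and every choice of the matrices $E_i$, Algorithm 4.1 is well defined and stops after finitely many iterations. The point it returns is the unique global solution of both (2) and (1).*

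**Proof** *Descent.* By Proposition 3.1(ii), $d^i$ exists and

$$
\sigma_i=\tfrac1\alpha (d^i)'MP_id^i\ge\beta\|d^i\|^2.
$$

For $0<\lambda\le\beta/\alpha$, Proposition 3.1(iii) then gives

$$
L(u^i)-L(u^i+\lambda d^i)\ \ge\ \lambda\sigma_i-\tfrac\alpha2\lambda^2\|d^i\|^2\ \ge\ \tfrac12\lambda\sigma_i,
$$

so (5) holds. Hence $\lambda_i$ exists, $\lambda_i\ge\beta/(2\alpha)$, and

$$
L(u^i)-L(u^{i+1})\ge\frac{\delta\beta^2}{2\alpha}\|d^i\|^2. \tag{8}
$$

Suppose that the algorithm never stops. Since $L$ is bounded below, (8) forces $d^i\to0$. Since $\|P_i\|\le\|Q\|+\|M\|\le2\alpha$, it follows that $h(u^i)=-P_id^i\to0$.

*Pigeonhole.* There are at most $3^m$ sign patterns, so $\operatorname{sign}r(u^i)$ is constant on some infinite set $J$ of indices. Let $k$ be the first index in $J$. By (7),

$$
u^i-v^k=P_k^{-1}h(u^i)\to0\qquad(i\to\infty,\ i\in J).
$$

Continuity of $h$ gives $h(v^k)=\lim_{i\in J}h(u^i)=0$. So the algorithm stopped at iteration $k$, a contradiction.

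The returned point is a zero of $h$, and Proposition 3.1(i) completes the proof. $\square$

As in [7], termination is detected by testing the Newton point before the line search. One may also ask whether the sequence $\{u^i\}$ itself reaches the solution when this test is left out. It does.

**Corollary 4.3 Termination without the Stopping Test** *Under the assumptions of Theorem 4.2, if step (ii) of Algorithm 4.1 is omitted, then $u^i$ equals the solution of (1) and (2) for all large $i$.*

**Proof** By Theorem 4.2, $h(v^k)=0$ for some $k$. Comparing (3) with (6) shows that $r(u)_+=E_kr(u)$ holds at $u=v^k$, as it does at $u=u^k$. At both points, $L$ therefore has the same value and gradient as the quadratic function $q(u)+\frac1{2\alpha}r(u)'E_kr(u)$. Consequently

$$
L(u^k)-L(v^k)=-\tfrac12\bigl(\nabla L(u^k)+\nabla L(v^k)\bigr)'d^k=\tfrac12\sigma_k\ge\delta\sigma_k .
$$

Thus $\lambda_k=1$ and $u^{k+1}=v^k$, after which every Newton direction is zero. $\square$

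## 5 Conclusion

For symmetric positive definite $Q$ and $\alpha>\|Q\|$, finite termination of the Newton method of [7] follows from the Armijo estimate (8), the identity (7) and the pigeonhole principle. The proof compares iterates with one another and never with a solution known in advance. For this reason it needs neither a compactness argument nor separate treatment of the components of $r$ that vanish at the solution, and existence of the solution comes out as a consequence. The pigeonhole step makes no use of the line search, so it applies unchanged to any stepsize rule that drives the residuals to zero.
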